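# The Value of Randomization for Average Optimality in Finite-State Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study how much randomization is needed to minimize the upper limit of expected average cost in a nonhomogeneous Markov decision process with $m$ states, boundedly many decisions, costs in $[0,1]$, and a given initial distribution. With no ergodicity assumption, one initial draw among $K$ deterministic Markov strategies reproduces the state distributions and expected costs of any given strategy to within $m/K$, in all periods at once. For $m\ge3$, the worst-case loss in average cost from using $K$ such strategies is of exact order $\min\{1,m/K\}$. The loss can be eliminated when strategies may use the history and the process is noisy, meaning that the largest product of transition probabilities along a history tends to zero, however slowly. An initial draw among $m-1$ nonrandomized strategies then reproduces any given strategy asymptotically, and $m-1$ is best possible. If a noisy process also satisfies the state clauses of the near reachability property of Wachs, Schochetman, and Smith, a single nonrandomized strategy is enough, and some nonrandomized strategy is average optimal among all strategies. We also characterize the time-varying state counts for which finite draws always approach the optimal value.

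*Key words*: infinite horizon optimization; average optimal; randomized strategy; purification; near reachability; Shapley–Folkman lemma

*MSC subject classification*: Primary: 90C40; secondary: 90C39, 52A20

---

**1. Introduction.** A planner who minimizes expected cost over a finite horizon gains nothing by randomizing. Over an infinite horizon, the matter depends on how costs are averaged. For the lower limit of expected average costs and a fixed initial state, nonrandomized strategies suffice (Feinberg [7]). For the upper limit, which is the usual criterion, they need not (Dynkin and Yushkevich [6]). The upper limit is a convex function of the cost stream, so a draw between two strategies whose bad stretches occur at different times can be better than either.

Work on nonhomogeneous Markov decision processes (MDPs) has largely avoided this difficulty through quantitative ergodicity conditions (see, for example, Hopp et al. [12]). Wachs et al. [18], building on Schochetman and Smith [14], treat state distributions as the states of a deterministic problem. They obtain average optimal strategies under a property called near reachability. Its two state clauses say that any trajectory of distributions can be approached from any other. Its cost clause says that an approach begun in period $k$ has excess cost $o(k)$. These authors optimize over deterministic Markov strategies only. They point out that the restriction can matter, and they describe randomization as passing to the convex hull of these strategies.

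This raises the question of how much of the convex hull is needed once quantitative ergodicity is given up. For $m$ states, boundedly many decisions, and costs in $[0,1]$, we prove the following.

1. A uniform lottery over $K$ deterministic Markov strategies tracks any given strategy to within $m/K$ in every period (Theorem 3.1). For $m\ge3$, the worst-case loss in average cost is of order $\min\{1,m/K\}$, even when the lottery may have unequal weights (Theorem 3.2).
2. If the process is noisy (Definition 4.1), a lottery over $m-1$ nonrandomized, history-dependent strategies tracks any given strategy with error tending to zero. The number $m-1$ is sharp. Without noise, $m$ strategies suffice if they observe fair coins tossed in a prescribed infinite set of periods, however sparse (Theorem 4.1).
3. If the process is noisy and satisfies the state clauses of near reachability, no randomization is needed, and a nonrandomized average optimal strategy exists (Theorem 4.2). Neither hypothesis can be dropped, and the strategy cannot in general be Markov.

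Wachs et al. [18] also require a uniform bound on the number of states. Theorem 3.3 shows exactly how far this can be relaxed before finite lotteries fail to approach the optimal value.

The closest earlier results concern finitely many expected total costs. For these, one can mix a number of deterministic strategies that grows with the number of criteria (Feinberg and Shwartz [10], Feinberg and Rothblum [9]). When the initial distribution and transition probabilities are atomless, one deterministic strategy suffices in discounted and uniformly absorbing models (Feinberg and Piunovskiy [8]), in the tradition of Dvoretzky et al. [5]. These results do not apply here. Our transitions are purely atomic, and the upper average depends on infinitely many linear functionals. Matching the first $N$ periods by Carathéodory's theorem or by independent sampling uses a number of strategies that grows with $N$. We know of no earlier bound that is uniform in time without ergodicity.

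Several of our tools are borrowed. We apply the Shapley–Folkman lemma (Starr [16]) once in every period and leave a bounded number of choices unresolved. This is the floating variable idea of Bárány and Grinberg [1] and Beck and Fiala [2]. In §4 we use the sequence form of a strategy (von Stengel [17]; see Koller and Megiddo [13] for small supports), and we round without bias, as in Gandhi et al. [11].

Section 2 proves a rounding theorem for deterministic systems, and §3 applies it to MDPs. Section 4 treats noise and near reachability. Appendix A collects facts about extreme points, and Appendix B gives the examples that establish sharpness.

**2. The general rounding problem.** For $\ell=0,1,\ldots$, let the state space $S_\ell$ be a convex set of finite affine dimension $\dim S_\ell$. For $\ell\ge1$, let $Y_\ell$ be a finite set of decisions, let $\beta_\ell$ be a probability distribution on $Y_\ell$, and let
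$$f_\ell\colon S_{\ell-1}\times Y_\ell\to S_\ell$$
be affine in its first argument.

Consider $K$ copies of this system. Copy $k$ has initial state $s_0^k\in S_0$ and weight $w_k>0$, where $\sum_kw_k=1$. Write $s_\ell^k(y)$ for its state after the first $\ell$ decisions of a sequence $y$. The *averaged trajectory* is
$$\bar s_0=\sum_kw_ks_0^k,\qquad \bar s_\ell=\sum_{y\in Y_\ell}\beta_\ell(y)f_\ell(\bar s_{\ell-1},y).$$

THEOREM 2.1 (ROUNDING OVER AN INFINITE HORIZON). *There are infinite decision sequences $x^1,\ldots,x^K$ such that, for every $\ell\ge1$ and every seminorm $|\cdot|$ in which $S_\ell$ has diameter at most one,*
$$\Big|\sum_kw_ks_\ell^k(x^k)-\bar s_\ell\Big|\le(\dim S_\ell)\max_kw_k .$$

PROOF. We construct probability distributions $\lambda_\ell^1,\ldots,\lambda_\ell^K$ on $Y_1\times\cdots\times Y_\ell$ such that

(a) every sequence in the support of $\lambda_\ell^k$ extends one in the support of $\lambda_{\ell-1}^k$;

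(b) $\sum_kw_k\sum_y\lambda_\ell^k(y)s_\ell^k(y)=\bar s_\ell$; and

(c) at most $\dim S_\ell$ of the $\lambda^k_\ell$ fail to be point masses.

Let $\lambda_0^k$ be the point mass at the empty sequence, so that (b) holds for $\ell=0$. Given stage $\ell-1$, the product distributions $\lambda_{\ell-1}^k\otimes\beta_\ell$ satisfy (a). They satisfy (b) because $f_\ell$ is affine in the state.

Now regard the numbers $\lambda^k_\ell(y)$ as nonnegative unknowns. They are subject to $K$ normalizing equations. Given these, the left side of (b) lies in $S_\ell$, so (b) amounts to $\dim S_\ell$ further equations. By Lemma A.1, there is a solution supported within the product solution that has at most $K+\dim S_\ell$ positive entries. Each copy has at least one positive entry, so (c) holds.

For each $k$, the supports of $\lambda_0^k,\lambda_1^k,\ldots$ form, by (a), a tree with finite nonempty levels. König's lemma gives an infinite branch $x^k$.

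Fix $\ell$ and put $u^k=\sum_y\lambda_\ell^k(y)s_\ell^k(y)\in S_\ell$. If $\lambda^k_\ell$ is a point mass, the branch $x^k$ passes through that point, so $u^k=s^k_\ell(x^k)$. Therefore the right side of
$$\sum_kw_ks_\ell^k(x^k)-\bar s_\ell=\sum_kw_k\big(s_\ell^k(x^k)-u^k\big)$$
has at most $\dim S_\ell$ nonzero terms, each of seminorm at most $\max_kw_k$. □

Errors do not accumulate because (b) is exact at every stage. The only error at stage $\ell$ comes from the few copies whose past was still unresolved at that stage.

**3. Application to nonhomogeneous MDPs.** We use the model of Wachs et al. [18, §4]:

- $I=\{1,\ldots,m\}$ is the state set, and $\sigma_0$ is the initial distribution.
- $D_j(i)$ is the nonempty set of decisions in state $i$ in period $j$. It has at most $a$ elements, for some constant $a$.
- $p_j(i,i':d)$ is the probability of moving from $i$ to $i'$ under decision $d$ in period $j$.
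- $\gamma_j(i:d)\in[0,1]$ is the expected cost of that decision. Any uniformly bounded costs can be scaled to this range.

A *history* of length $j$ is a sequence $h=(i_0,d_1,i_1,\ldots,d_j,i_j)$ of states and admissible decisions. A *strategy* $\pi$ assigns to each history of length $j-1$ a distribution on $D_j(i_{j-1})$. It is *pure* if these are all point masses. It is *Markov* if they have the form $\pi_j(\cdot\mid i_{j-1})$.

Let $D_j=\prod_iD_j(i)$, and let $P_j(\delta)$ be the transition matrix of the decision rule $\delta\in D_j$. Then $D=\prod_jD_j$ is the set of pure Markov strategies, which we call *deterministic Markov* strategies.

Let $\sigma_j(\pi)$ be the law of $i_j$, let $z_j(\pi)$ be the law of $(i_{j-1},d_j)$, and let $\Gamma_j(\pi)$ be the expected cost in period $j$. Define
$$A(\pi:1,N)=\frac1N\sum_{j=1}^N\Gamma_j(\pi),\qquad A(\pi)=\limsup_NA(\pi:1,N),\qquad A^*=\inf_\pi A(\pi),$$
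where the infimum is over all strategies. A strategy is *average optimal* if it attains $A^*$.

We write $\|\cdot\|$ for half the $\ell_1$ norm. Stochastic matrices do not increase this norm. For nonnegative vectors $\mu,\nu$ of equal mass, $\|\mu-\nu\|=\max_{0\le g\le1}(\mu-\nu)g$. In particular, $\|z_j(\pi)-z_j(\pi')\|$ bounds both $\|\sigma_j(\pi)-\sigma_j(\pi')\|$ and $|\Gamma_j(\pi)-\Gamma_j(\pi')|$.

A *lottery* draws a strategy once, independently of the initial state, and follows it forever. Its $\sigma_j$, $z_j$, and $\Gamma_j$ are the corresponding weighted averages. Let $A_K$ be the infimum of $A$ over lotteries on at most $K$ members of $D$, with arbitrary weights. Thus $A_1$ is the value studied in [18].

Every strategy or lottery has a *Markov version*, that is, a Markov strategy with the same $z_j$ for all $j$ (Derman and Strauch [4]). It is given by $\pi_j(d\mid i)=z_j(i,d)/\sigma_{j-1}(i)$ wherever the denominator is positive, as one checks by induction on $j$. The same holds for processes started in a later period and for strategies that observe auxiliary coins. In particular, $A_K\ge A^*$.

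THEOREM 3.1 (UNIFORM TRACKING). *For every strategy $\pi$ and every $K\ge1$, there are $x^1,\ldots,x^K\in D$ whose uniform lottery $\xi$ satisfies*
$$\|\sigma_j(\xi)-\sigma_j(\pi)\|\le\frac mK\quad\text{and}\quad|\Gamma_j(\xi)-\Gamma_j(\pi)|\le\frac mK,\qquad\forall\,j\ge1.$$

PROOF. We may assume that $\pi$ is Markov. Let $S_j$ be the product of the simplex of distributions on $I$ with $[0,1]$, so that $\dim S_j=m$. Take $Y_j=D_j$,
$$f_j\big((\sigma,g),\delta\big)=\Big(\sigma P_j(\delta),\ \sum_i\sigma(i)\gamma_j(i:\delta(i))\Big),\qquad\beta_j(\delta)=\prod_i\pi_j(\delta(i)\mid i).\tag{1}$$
Start $K$ copies of weight $1/K$ at $(\sigma_0,0)$. For $j\ge1$, the averaged trajectory is $(\sigma_j(\pi),\Gamma_j(\pi))$. Apply Theorem 2.1 with the seminorms $\|\sigma\|$ and $|g|$. □

With $L$ cost coordinates, the same proof tracks $L$ cost sequences to within $(m+L-1)/K$. Constraints imposed on expected costs in every period are therefore preserved to this accuracy.

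THEOREM 3.2 (THE PRICE OF A FINITE LOTTERY). *Let $G(m,K)$ be the supremum of $A_K-A^*$ over all problems with $m$ states and costs in $[0,1]$. For $m\ge3$ and $K\ge1$,*
$$\tfrac1{40}\min\{1,m/K\}\le G(m,K)\le\min\{1,m/K\}.$$

PROOF. Theorem 3.1 gives $A_K\le A(\pi)+m/K$ for every $\pi$, and $A_K-A^*\le1$ always holds. For the lower bound, let $q=\lfloor m/3\rfloor\ge m/5$. Example B.3 has
$$A_K-A^*\ge\frac{q}{4(K+q)}\ge\frac18\min\{1,q/K\}.\qquad\square$$

For the next theorem only, let the number of states at the end of period $j$ be a positive integer $m_j$ that may vary with $j$.

DEFINITION 3.1 (RECURRENT BOTTLENECKS (RB)). There are positive integers $M$ and $R$ such that every interval $[N,RN]$, $N=1,2,\ldots$, contains a period $j$ with $m_j\le M$.

THEOREM 3.3 (WHEN FINITE LOTTERIES SUFFICE). *Fix the sequence $(m_j)$.*

(i) *If* (RB) *holds, then $A_K-A^*\le C/\sqrt K$ for every problem with these state counts and every $K$, where $C$ depends only on $M$ and $R$.*

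(ii) *If* (RB) *fails, there is a problem with these state counts and at most two decisions per state in which $A^*=0$, while every lottery over finitely or countably many pure strategies has average cost $1$.*

PROOF. (i) Let $t_0=0$, and let $t_1<t_2<\cdots$ list the periods with $m_j\le M$. Block $\ell$ consists of the $n_\ell=t_\ell-t_{\ell-1}$ periods in $(t_{\ell-1},t_\ell]$. By (RB), $n_\ell\le R(t_{\ell-1}+1)\le RN$ for every $N$ in this block.

Fix a Markov strategy $\pi$ and put $L=\lceil\sqrt K\rceil$. Apply Theorem 2.1 with $K$ equal weights and one stage per block. A decision is a sequence of decision rules for the block, and its distribution is the product of the $\beta_j$ in (1). The state after block $\ell$ consists of $\sigma_{t_\ell}$ and $L$ numbers in $[0,1]$. The $b$th number is the expected cost of the first $\lfloor bn_\ell/L\rfloor$ periods of the block, divided by $n_\ell$. For a fixed decision, all these coordinates are linear in $\sigma_{t_{\ell-1}}$. We obtain a lottery $\xi$ that matches each cost coordinate of $\pi$ to within $\epsilon=(M+L)/K$.

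Let $N$ lie in block $\ell$. The completed blocks contribute at most $\epsilon N$ to the difference in total cost through $N$. The current block contributes at most $\epsilon n_\ell+n_\ell/L+1$. Hence
$$A(\xi)\le A(\pi)+(1+R)\frac{M+L}K+\frac RL,$$
which proves (i).

(ii) For all $M$ and $R$ there is an interval $[N,RN]$ on which $m_j>M$. It can be taken to begin after any given period $T$, by raising $M$ above $m_1,\ldots,m_T$. Choose successive disjoint intervals $[N_n,R_nN_n]$, $n\ge2$, on which $m_j\ge n^2$, where $R_n=1+n^{2+\binom{n^2}{n}}$. The system starts in state 1, and outside these intervals it stays there at no cost.

For $n^2-1$ periods after $N_n$, the planner may, at no cost, keep the state or raise it by one. The state is then frozen for one epoch for each $n$-element subset $B$ of $\{1,\ldots,n^2\}$. Each epoch multiplies the elapsed time by $n$, and its cost per period is the indicator of $B$. The system then returns to state 1. All of this fits inside the interval.

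Selecting the frozen state uniformly costs at most $1/n$ per period, so $A^*=0$. On the other hand, the $n$ heaviest members of a lottery over pure strategies all lie in some $B$. At the end of that epoch, the running average is at least $1-1/n$ times their total weight. This bound tends to 1. □

**4. Noise, near reachability, and pure strategies.** We return to a fixed number $m$ of states. Even a countable lottery over $D$ may fail to attain an optimal value that a randomized strategy attains (Example B.1). We now show that the randomness of the transitions can close this gap.

The *weight* of a history $h$ of length $j$ is
$$w(h)=\sigma_0(i_0)\prod_{t=1}^jp_t(i_{t-1},i_t:d_t).$$
Let $\theta_j$ be the largest weight of a history of length $j$. The sequence $\theta_j$ is nonincreasing, and under any strategy the probability of $h$ is at most $w(h)$.

DEFINITION 4.1 (NOISE). The problem is *noisy* if $\theta_j\to0$.

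A sufficient condition is $\sum_j\big(1-\max_{i,i',d}p_j(i,i':d)\big)=\infty$.

Noise can also be supplied from outside. Given a set $T$ of periods, toss a fair coin at the end of each period in $T$, record the result in the history, and include a factor $1/2$ in the weight. Call a strategy *$T$-pure* if it is a nonrandomized function of these enlarged histories. If $T$ is infinite, the enlarged histories satisfy $\theta_j\to0$.

THEOREM 4.1 (PURIFICATION UP TO ONE INITIAL DRAW). *Let $\pi$ be any strategy.*

(i) *If the problem is noisy, there is a lottery $\xi$ over at most $m-1$ pure strategies such that*
$$\lim_{j\to\infty}\|z_j(\xi)-z_j(\pi)\|=0.\tag{2}$$

(ii) *In any problem and for any infinite $T$, some lottery $\xi$ over at most $m$ $T$-pure strategies satisfies* (2).

*In both cases $A(\xi)=A(\pi)$, simultaneously for all uniformly bounded costs.*

For the proof, we describe strategies linearly. A *plan* of horizon $t\le\infty$ is a family of numbers $u(h,d)\ge0$, indexed by the histories $h$ of length less than $t$ and their admissible decisions, such that
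$$\sum_du(h,d)=u(h^-).\tag{3}$$
Here $h^-$ is the history–decision pair immediately preceding $h$, and $u(h^-)=1$ when $h$ has length zero.

Call $h$ *active* if $u(h^-)>0$. At an active history, the plan selects $d$ with probability $u(h,d)/u(h^-)$. The probability that $h$ occurs and is followed by $d$ is then $w(h)u(h,d)$. Hence $z_j(u)$ and $\sigma_j(u)$ are linear in $u$, and convex combinations of plans correspond to lotteries.

The *excess* of a plan is
$$\operatorname{ex}(u)=\sum_{h\text{ active}}\big(\#\{d\colon u(h,d)>0\}-1\big).$$
We say that $u$ *branches* at the histories that contribute to this sum. A plan of excess zero describes a pure strategy. Passing to a plan with smaller support cannot increase the excess.

PROOF OF THEOREM 4.1. In case (ii), use the enlarged histories, so that $\theta_j\to0$ in both cases. We may assume that $\pi$ is Markov, with transition matrices $P_j$. The errors that this chain eventually forgets form the subspaces
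$$Z_j=\{e\in\mathbb R^m\colon eP_{j+1}\cdots P_t\to0\text{ as }t\to\infty\}.$$
Each $Z_j$ lies in the hyperplane of vectors with coordinate sum zero, and $Z_jP_{j+1}\subseteq Z_{j+1}$. Put $r=m-\min_j\dim Z_j\le m$. We construct a lottery over at most $r$ strategies and then show that $r\le m-1$ in case (i).

*Step 1. A martingale of plans.* The $Z_j$ are finite dimensional, so we can choose $0=t_0<t_1<\cdots$ with
$$\|eP_{t_k+1}\cdots P_{t_{k+1}}\|\le2^{-k}\|e\|,\qquad\forall\,e\in Z_{t_k}.\tag{4}$$
Let $u^0$ be the empty plan. Given a plan $u^{t-1}$ of horizon $t-1$, extend it to a plan $\tilde u^t$ by using $\pi_t$ in period $t$. By Lemma A.2(i), we can draw a random plan $v^t$, with conditional mean $\tilde u^t$ and support within that of $\tilde u^t$, such that
$$z_t(v^t)=z_t(\tilde u^t),\qquad\operatorname{ex}(v^t)\le ma.\tag{5}$$

If $t$ is not one of the $t_k$, put $u^t=v^t$. Otherwise, note that $Z_t$ is cut out of the sum-zero hyperplane by at most $r-1$ linear equations. By Lemma A.2(i) again, we can draw $u^t$, with conditional mean $v^t$ and support within that of $v^t$, such that
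$$\sigma_t(u^t)-\sigma_t(v^t)\in Z_t,\qquad\operatorname{ex}(u^t)\le r-1.\tag{6}$$

Along the sequence $v^1,u^1,v^2,u^2,\ldots$, each coordinate $(h,d)$ is a martingale in $[0,1]$ from the time it is first defined. There are countably many coordinates, so almost surely they all converge. Fix such a realization and call the limit $u$. It satisfies (3), so it is a plan of infinite horizon.

A coordinate that becomes zero stays zero. Through horizon $t$, the support of $u$ therefore lies in those of $u^t$ and $v^t$. Applying (6) at $t=t_k$ and letting $k\to\infty$ gives $\operatorname{ex}(u)\le r-1$. By Lemma A.2(ii), $u$ corresponds to a lottery $\xi$ over at most $r$ pure strategies ($T$-pure in case (ii)).

*Step 2. The finite plans are close to $u$ over their whole horizons.* Let $\eta_t$ be the sum of two distances: those from the law of the length-$t$ history under $u$ to its laws under $v^t$ and under $u^t$. We claim that $\eta_t\to0$.

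Fix $s$, let $t>s$, and let $v$ be either $v^t$ or $u^t$. Let $v'$ act like $u$ in the first $s$ periods and like $v$ afterward. This is well defined by the inclusion of supports. The distance between the laws of $v'$ and $v$ is at most the distance between the laws of the length-$s$ history under $u$ and $v$. The latter involves finitely many coordinates and tends to zero as $t\to\infty$.

Next compare $v'$ with $u$. Consider a history of length at least $s$ that is active for $u$. If $v$ does not branch there, the inclusion of supports forces $u$ and $v$ to make the same decision. The two processes can thus be coupled to agree until they reach a branching history of $v$ of length at least $s$. There are at most $ma$ such histories, and each has probability at most $\theta_s$. Hence $\limsup_t\eta_t\le2ma\theta_s$. Letting $s\to\infty$ proves the claim.

*Step 3. The finite plans are close to $\pi$.* Put $e_t=\sigma_t(u^t)-\sigma_t(\pi)$, so that $e_0=0$. By (5),
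$$\sigma_t(v^t)-\sigma_t(\pi)=e_{t-1}P_t.$$
Together with (6), this shows inductively that $e_t\in Z_t$. Also, $e_t=e_{t-1}P_t$ unless $t$ is one of the $t_k$. By (4),
$$\|e_{t_{k+1}}\|\le2^{-k}+\eta_{t_{k+1}},$$
and the norm does not increase between these periods. Thus $e_t\to0$. Finally, (5) gives
$$\|z_t(u)-z_t(\pi)\|\le\eta_t+\|z_t(v^t)-z_t(\pi)\|=\eta_t+\|e_{t-1}\|\to0,$$
which is (2).

*Step 4. In a noisy problem, $r\le m-1$.* Suppose that $Z_j=\{0\}$ for some $j$. The nonincreasing limit $\lim_t\|eP_{j+1}\cdots P_t\|$ is then a norm on $\mathbb R^m$. So the products $P_{j+1}\cdots P_t$ have uniformly bounded inverses, and $\prod_{t>j}|\det P_t|>0$.

Each row of $P_t$ has Euclidean length at most one. For every $i$, Hadamard's inequality therefore gives
$$(\det P_t)^2\le\sum_{i'}P_t(i,i')^2\le\max_{i'}P_t(i,i')\le\max_{i',d}p_t(i,i':d).$$
Take a history of length $j$ with positive weight and extend it by maximizing pairs $(d,i')$. The weights of its extensions are bounded away from zero, which contradicts noise. □

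Example B.4 shows that $m-1$ cannot be lowered. The number $r$ reflects how much the chain remembers forever, the subject of the decomposition theory of Blackwell [3] and Sonin [15]. Reachability lets the planner correct errors that the chain would not forget by itself, and this removes the initial draw.

DEFINITION 4.2 (WEAK NEAR REACHABILITY (WNR)). For all $x,y\in D$, $n\ge1$, and $\epsilon>0$, there are a strategy $\zeta$ and a period $s\ge n$ such that
$$\sigma_n(\zeta)=\sigma_n(y)\quad\text{and}\quad\|\sigma_s(\zeta)-\sigma_s(x)\|<\epsilon.$$

This follows from the state clauses (iiia) and (iiib) of [18, Definition 3.2]. It involves neither costs nor a rate. The next lemma shows that, under (WNR), a small error can be corrected without causing a large one along the way.

LEMMA 4.1. *Assume* (WNR). *Let $\pi$ be a Markov strategy, let $n\ge1$ and $\epsilon>0$, and let $\nu$ be the law of $i_n$ under some strategy. There is a Markov strategy $\rho$ for the periods after $n$ such that, when it is started from $\nu$,*
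$$\|z_j(\rho)-z_j(\pi)\|\le\|\nu-\sigma_n(\pi)\|,\qquad\forall\,j>n,$$
*and $\|z_j(\rho)-z_j(\pi)\|\le\epsilon$ for all sufficiently large $j$.*

PROOF. Put $\mu=\sigma_n(\pi)$, $\nu'=(\nu-\mu)^+$, and $\mu'=(\mu-\nu)^+$. Both $\nu'$ and $\mu'$ have mass $\|\nu-\mu\|$. For $t>n$, let $b_t$ be the vector into which $\pi$ carries $\mu'$ by the end of period $t$. Let $Q_t$ be the compact convex set of vectors into which $\nu'$ can be carried by then. We claim that $b_t$ is within $\epsilon$ of $Q_t$ for some $t$.

Suppose not. By the minimax theorem, for each $t>n$ there is $g^t_t\in[0,1]^m$ with $b_tg^t_t\ge\epsilon+\max_{b\in Q_t}bg^t_t$. Define $g^t_s$ for $0\le s<t$ by
$$g^t_{s-1}(i)=\max_{d\in D_s(i)}\sum_{i'}p_s(i,i':d)\,g^t_s(i').\tag{7}$$
By backward induction, $\max_{b\in Q_t}bg^t_t=\nu'g^t_n$ and $b_tg^t_t\le\mu'g^t_n$. Hence $(\mu-\nu)g^t_n\ge\epsilon$. A diagonal subsequence yields vectors $g_s\in[0,1]^m$, $s\ge0$, that satisfy the recursion (7) and $(\mu-\nu)g_n\ge\epsilon$.

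Under any strategy, $\sigma_sg_s$ is nonincreasing in $s$. It is constant under a strategy $x\in D$ that attains the maxima in the recursion. Let $y\in D$ minimize $\sigma_n(\cdot)g_n$ over all strategies; such a $y$ exists by backward induction. If $\sigma_n(\zeta)=\sigma_n(y)$ and $s\ge n$, then
$$\sigma_s(\zeta)g_s\le\sigma_n(y)g_n\le\nu g_n\le\mu g_n-\epsilon\le\sigma_0g_0-\epsilon=\sigma_s(x)g_s-\epsilon.$$
This contradicts (WNR) and proves the claim.

Fix $t$ as in the claim. Let the common mass $\min(\mu,\nu)$ follow $\pi$. Steer $\nu'$ to within $\epsilon$ of $b_t$, and let it follow $\pi$ after period $t$. Let $\rho$ be the Markov version of this process. Then $z_j(\rho)-z_j(\pi)$ is a difference of two nonnegative vectors of mass $\|\nu-\mu\|$, which gives the first bound. The second holds for all $j>t$. □

THEOREM 4.2 (AVERAGE OPTIMALITY OF PURE STRATEGIES). *Suppose the problem is noisy and has property* (WNR).

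(i) *For every strategy $\pi$, there is a pure strategy $\xi$ satisfying* (2).

(ii) *There is a pure strategy $\xi$ with $A(\xi)=A^*$.*

PROOF. Let $\pi^1,\pi^2,\ldots$ be any Markov strategies such that
$$\kappa_k\equiv\sup_j\|z_j(\pi^{k+1})-z_j(\pi^k)\|\to0.$$
We construct a pure strategy $\xi$ and periods $n_1<n_2<\cdots$ for which
$$\epsilon_k\equiv\max_{n_k<j\le n_{k+1}}\|z_j(\xi)-z_j(\pi^k)\|\to0.\tag{8}$$
Each $n_k$ can be taken as large as we wish at the time it is chosen.

Let $\xi$ be any pure strategy through period $n_1$. Suppose it is defined through $n_k$, and put $\Delta_k=\|\sigma_{n_k}(\xi)-\sigma_{n_k}(\pi^k)\|$. Apply Lemma 4.1 to $\pi^k$, with $\nu=\sigma_{n_k}(\xi)$ and $\epsilon=1/k$, to obtain $\rho$. Choose $n_{k+1}>n_k$ in the range where the second bound of that lemma holds.

We round $\rho$ by Theorem 2.1, with one copy for each history $h$ of length $n_k$ that has positive probability under $\xi$. The weight of the copy is that probability, which is at most $\theta_{n_k}$. Its initial state is the point mass at the last state of $h$. Its state after period $j>n_k$ is its state–decision law $z_j$, which lies in a simplex of dimension less than $ma$. For a fixed decision rule, this state is linear in the preceding one. Define $\beta_j$ from $\rho$ as in (1), so that the averaged trajectory is $z_j(\rho)$.

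We obtain a sequence of decision rules $x^h$ for each $h$. After history $h$, let $\xi$ follow $x^h$ through period $n_{k+1}$. Then $\|z_j(\xi)-z_j(\rho)\|\le ma\theta_{n_k}$ in these periods, so
$$\epsilon_k\le\Delta_k+ma\theta_{n_k},\qquad\Delta_{k+1}\le ma\theta_{n_k}+\frac1k+\kappa_k.$$
This proves (8). Taking every $\pi^k$ to be the Markov version of $\pi$ proves (i).

For (ii), choose strategies $\zeta^\ell$ with $A(\zeta^\ell)\to A^*$. Let $\pi^1,\pi^2,\ldots$ list, in order, the Markov versions of the lotteries
$$(1-b/\ell)\,\zeta^\ell+(b/\ell)\,\zeta^{\ell+1},\qquad b=0,\ldots,\ell-1,\quad\ell=1,2,\ldots.$$
Then $\kappa_k\to0$, and $A(\pi^k)\to A^*$ by convexity of the upper limit. In the construction, take $n_k\ge kn_{k-1}$ so large that $A(\pi^k:1,N)\le A(\pi^k)+1/k$ for all $N\ge n_k$.

Let $k\ge2$ and $n_k<N\le n_{k+1}$. For $n_{k-1}<j\le N$, we have $|\Gamma_j(\xi)-\Gamma_j(\pi^k)|\le\epsilon_k+\epsilon_{k-1}+\kappa_{k-1}$. The first $n_{k-1}$ periods contribute at most $1/k$ to the average. Therefore
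$$A(\xi:1,N)\le A(\pi^k)+\frac2k+\epsilon_k+\epsilon_{k-1}+\kappa_{k-1},$$
and the right side tends to $A^*$. □

Let $\psi(P)$ be the largest distance between two rows of $P$. Theorem 4.1 of Wachs et al. [18] assumes that the coefficients $\alpha_j=\max_{\delta\in D_j}\psi(P_j(\delta))$ are bounded away from one. For a noisy problem, the existence of a pure average optimal strategy needs no such rate.

COROLLARY 4.1. *If the problem is noisy and $\sum_j(1-\alpha_j)=\infty$, the conclusions of Theorem 4.2 hold. Both hypotheses are met when $m\ge2$ and $\sum_j\min_{i,i',d}p_j(i,i':d)=\infty$.*

PROOF. In Definition 4.2, let $\zeta$ follow $y$ through period $n$ and $x$ afterward. The standard inequality $\|eP\|\le\psi(P)\|e\|$ for sum-zero $e$ gives $\|\sigma_s(\zeta)-\sigma_s(x)\|\le\alpha_{n+1}\cdots\alpha_s\to0$. For the last assertion, note that $\alpha_j$ and $\max p_j$ are both at most $1-\min p_j$. □

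**5. Discussion.** Under full near reachability, the proof of Theorem 3.1 in [18] produces a member of $D$ whose total cost through period $k$ is within $o(k)$ of the $k$-period optimum. Randomization is then of no help. Our results describe what happens without the cost clause. Deterministic Markov strategies can lose the entire range of the costs, even with three states and (WNR). Nevertheless, their convex hull is always dense uniformly in time, and in a noisy problem with (WNR), memory replaces randomization completely.

We have not determined the best constant in Theorem 3.2. We also make no claim that the strategies obtained are efficient in the sense of [18]. König's lemma and the martingale limit may use the whole future of the data, so our proofs do not supply a forward algorithm.

**Appendix A. Supports of extreme points.** We record the standard linear programming fact used in §2 and derive the two properties of plans used in §4.

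LEMMA A.1. *Let $Q=\{u\in\mathbb R^n\colon u\ge0,\ Mu=b\}$ be bounded. Every $u\in Q$ is a finite convex combination of points $v\in Q$ such that $\operatorname{supp}v\subseteq\operatorname{supp}u$ and the columns of $M$ indexed by $\operatorname{supp}v$ are linearly independent.*

PROOF. Write $u$ as a convex combination of vertices of $Q$ with positive coefficients. Nonnegativity gives the inclusion of supports. A linear dependence among the columns in the support of a vertex would allow it to move in two opposite directions within $Q$, which is impossible. □

LEMMA A.2. (i) *Let $u$ be a plan of finite horizon, and let $F$ be a linear map into $\mathbb R^n$. Then $u$ is a finite convex combination of plans $v$ with $\operatorname{supp}v\subseteq\operatorname{supp}u$, $Fv=Fu$, and $\operatorname{ex}(v)\le n$.*

(ii) *A plan of infinite horizon and excess at most $n$ is a convex combination of at most $n+1$ plans of excess zero.*

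PROOF. (i) Apply Lemma A.1 to the equations (3) together with $Fv=Fu$. If $h$ is inactive for $v$, its equation involves no coordinate in $\operatorname{supp}v$. Linear independence therefore bounds $|\operatorname{supp}v|$ by $n$ plus the number of active histories. This says that $\operatorname{ex}(v)\le n$.

(ii) We use induction on the excess, the case of excess zero being trivial. Let $u$ have positive finite excess. Select one decision in its support at each active history, and let $v$ be the $0$–$1$ plan that follows these selections.

Because $u$ branches finitely often, it takes finitely many values. So $\lambda=\min_{\operatorname{supp}v}u$ exists and is positive. A shortest branching history of $u$ is active for $v$, so $\lambda<1$. Thus
$$u'=(u-\lambda v)/(1-\lambda)$$
is a plan supported within $\operatorname{supp}u$.

Take a shortest pair $(h,d)\in\operatorname{supp}v$ with $u(h,d)=\lambda$. Then $u(h^-)>\lambda$. Hence $h$ is still active for $u'$ but has lost the decision $d$. It follows that $\operatorname{ex}(u')<\operatorname{ex}(u)$, and the induction hypothesis applies to $u'$. □

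**Appendix B. Examples in equipment replacement with downtime.** A *network* consists of layers $0,1,2,\ldots$ of at most $m$ vertices each, with a single vertex in layer 0. Each vertex has a cost in $[0,1]$ and at least one arc to the next layer.

We turn a network into an MDP as follows. Put $T_0=0$ and $T_\ell=\ell!$ for $\ell\ge1$, and call $(T_{\ell-1},T_\ell]$ epoch $\ell$. In its first period, the planner selects an arc into layer $\ell$. The state is then frozen, and every period of the epoch is charged the cost of the vertex reached. Unused states are given one arbitrary decision.

Running averages are weighted averages of the expected layer costs, and $T_{\ell-1}/T_\ell\to0$. Therefore
$$A(\pi)=\limsup_\ell\ (\text{expected cost of the vertex visited in layer }\ell).\tag{9}$$

A *campaign of order* $n\ge2$ models a machine that must be replaced at one of $n$ opportunities. It has layers $0,\ldots,n+1$ and the following vertices:

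- *old*, in layers $0,\ldots,n-1$;
- *down*, in layers $1,\ldots,n$;
- *new*, in layers $2,\ldots,n+1$.

The arcs are old→old, old→down, down→new, and new→new, wherever both ends exist. Each path is down exactly once, in any of the $n$ layers it chooses. The first and last layers are single vertices, so campaigns can be concatenated.

EXAMPLE B.1 (NOISE IS NEEDED). Concatenate campaigns of orders $2,3,\ldots$, with cost 1 at the down vertices and 0 elsewhere. There are three states. All strategies meet at the end of every campaign, so (WNR) holds.

Choosing the downtime uniformly in each campaign gives $A=0$ by (9). Every pure strategy has $A=1$. More generally, a lottery that gives weight $w>0$ to some pure strategy has $A\ge w$. Thus noise cannot be omitted from Theorem 4.1(i) or Theorem 4.2.

EXAMPLE B.2 (MEMORY IS NEEDED). Between consecutive campaigns of Example B.1, insert two layers of cost zero. In the first, chance selects one of two vertices with equal probabilities. In the second, they merge.

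Formula (9) still holds. The problem is now noisy and has property (WNR), so some pure strategy has $A=0$ by Theorem 4.2. A member of $D$ still follows a single path through each campaign, so it has $A=1$.

EXAMPLE B.3 (THE LOWER BOUND IN THEOREM 3.2). Let $q=\lfloor m/3\rfloor$, and consider $q$ sites, each with its own three states. The network consists of rounds $n=2,3,\ldots$. A round begins with the choice of a site, continues with the schedule $\mathrm{Run}(1)$ defined below, and ends by merging all sites into one vertex. A site is *paused* in a step if its vertices are simply copied to the next layer.

- For $s\le q$, $\mathrm{Run}(s)$ advances site $s$ through the $n+1$ steps of a campaign of order $n$, with the other sites paused during those steps. After each of the first $n$ steps, it executes $\mathrm{Run}(s+1)$.
- $\mathrm{Run}(q+1)$ is a *test block* of $2^m$ steps in which all sites are paused.

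Let $\pi$ choose the site and all downtimes uniformly. In a given test block, let $\mu$ be its state distribution. Index the layers of the block by the subsets $B\subseteq I$, and give state $i$ in layer $B$ the cost
$$\tfrac12\big(1+\mathbf 1_B(i)-\mu(B)\big)\in[0,1].$$
All vertices outside test blocks cost $1/2$. Then $A^*\le A(\pi)=1/2$. A lottery whose distribution in the block is $\nu$ has expected cost $\frac12(1+\|\nu-\mu\|)$ in one of its layers.

Fix a lottery over at most $K$ pure strategies, each of which is a path, and fix a round $n$. Let $K_s$ of these paths choose site $s$. At some step of $\mathrm{Run}(1)$, the heaviest path at site 1 goes down, and it stays down throughout the ensuing $\mathrm{Run}(2)$. At some step of that run, the heaviest path at site 2 goes down, and so on. At an unoccupied site, take any of the $n$ steps. We arrive at a test block in which the heaviest path of every occupied site is down.

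In this block, let $b_s$ be the mass of $\nu$ at the down vertex of site $s$, and let $o_s$ be its mass at the other vertices of that site. Then $o_s\le K_sb_s$, so
$$\frac1q\le o_s+\Big|o_s-\frac1q\Big|\le(K_s+1)\Big(b_s+\Big|o_s-\frac1q\Big|\Big).$$
The corresponding masses of $\mu$ are $1/(qn)$ and $(1-1/n)/q$. Using $\sum_sK_s\le K$ and the inequality between harmonic and arithmetic means, we get
$$2\|\nu-\mu\|\ge\sum_s\Big(b_s+\Big|o_s-\frac1q\Big|\Big)-\frac2n\ge\frac1q\sum_s\frac1{K_s+1}-\frac2n\ge\frac q{K+q}-\frac2n.$$
Every round contains such a block. By (9),
$$A_K\ge\frac12+\frac q{4(K+q)}.$$
All strategies meet at the end of every round, so this lower bound holds even under (WNR).

EXAMPLE B.4 ($m-1$ STRATEGIES ARE NEEDED). Let $m\ge3$. From a fixed initial state, the first decision selects one of the states $1,\ldots,m-1$. There are no further choices.

Use the epochs above, and let $s_\ell$ cycle through $1,\ldots,m-1$. In the first period of epoch $\ell\ge3$, state $s_\ell$ moves to state $m$ with probability $1/2$ and otherwise stays where it is. In the second period, state $m$ returns to $s_\ell$. All other transitions leave the state fixed. During epoch $\ell$, the cost is 1 in state $s_\ell$ and 0 elsewhere.

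Every history of positive weight acquires a factor $1/2$ in each cycle of epochs, so the problem is noisy. The average cost of a strategy or lottery is the largest of the $m-1$ initial selection probabilities. Hence $A^*=1/(m-1)$, while a lottery over at most $m-2$ pure strategies has $A\ge1/(m-2)$. This shows that Theorem 4.1(i) is sharp and that (WNR) cannot be omitted from Theorem 4.2.
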